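# Robust Goodness-of-fit Testing Is Nearly as Hard as Estimation over Convex Classes of Densities

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A sample is drawn from a density in a convex, totally bounded class of finite $\chi^2$ radius. Suppose that each member of the class can be tested against those at $L_1$-distance at least $\epsilon$ using $n$ observations, of which a fraction $\eta\le\epsilon$ may be corrupted. It is shown that the density can then be estimated within $O(\epsilon)$ from $(\epsilon/\eta)^2n$ observations, up to logarithmic factors. In particular, under sequential corruption of order $\epsilon$, testing and estimation are equivalent up to such factors. Without corruption, about $\epsilon n^2$ observations suffice. Both bounds are attained, apart from the logarithms. In smoothness classes for which the kernel estimator is minimax, a corrected $L_1$ kernel test attains the first one unless $\eta$ is very small. Further results concern the exact tolerance of histogram tests, private tests, and tests of homogeneity and symmetry in non-convex classes.

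Key words: adversarial contamination, density estimation, goodness-of-fit test, kernel density estimator, minimax rate, total variation

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with a density $f$ on $\mathbb R^d$ that is known to lie in a class $\mathcal S$. Given $\mathcal F\subset\mathcal S$, one has to decide whether $f\in\mathcal F$ or $\inf_{g\in\mathcal F}\|f-g\|\ge\epsilon$, where $\|\cdot\|$ is the $L_1$ norm.

Cao & Lugosi (2005) studied the statistic $\inf_{g\in\mathcal F}\|f_{n,h}-g\|$, where $f_{n,h}(x)=n^{-1}\sum_iK_h(x-X_i)$ and $K_h=h^{-d}K(\cdot/h)$. Their test has two notable features. First, one observation moves the statistic by at most $2/n$. This gives concentration, and it also lets the test survive the corruption of a fraction of the sample proportional to $\epsilon$. Second, their bounds guarantee power once $\epsilon$ exceeds the estimation error.

The second feature looks like a defect. For Lipschitz densities on an interval, estimation takes $\epsilon^{-3}$ observations, while a simple hypothesis can be tested with $\epsilon^{-5/2}$ (Ingster, 1993). Cao and Lugosi asked in which problems $L_1$ kernel tests achieve minimax rates.

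We show that the first feature forces the second, whatever test is used. Let $n(\epsilon,\eta)$ be the sample size needed to test every *simple* hypothesis in $\mathcal S$ when a fraction $\eta\le\epsilon$ of the data may be corrupted. Let $N$ be the sample size needed to estimate $f$ within $100\epsilon$. For every convex, totally bounded class of finite $\chi^2$ radius we prove that, up to logarithmic factors,

$$n(\epsilon,\eta)\gtrsim(\eta/\epsilon)^2N\qquad\text{and}\qquad n(\epsilon,0)\gtrsim\sqrt{N/\epsilon}.\tag{1}$$

No smoothness, symmetry or entropy rate is assumed. Thus testing saves at most a square root over estimation, and the saving disappears when $\eta$ is of order $\epsilon$. Any lower bound for $L_1$ estimation in such a class becomes a lower bound for testing.

We also show that a corrected version of the Cao–Lugosi test attains the first bound in (1), unless $\eta$ is very small, in every convex smoothness class for which the kernel estimator is minimax. This gives a general answer to their question for corrupted data.

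Robust testing was known to be about as hard as estimation in particular models. These include Gaussian means (Diakonikolas *et al.*, 2017; Canonne *et al.*, 2023), Gaussian covariances (Diakonikolas & Kane, 2021) and sparse Gaussian models (George & Canonne, 2022). Closest to our setting, Acharya *et al.* (2021) found the rate for the class of all distributions on $k$ points, using an $L_1$ statistic and a transportation lower bound. Contamination that does not depend on the data leads to tolerant testing, for which see Canonne *et al.* (2022) and Kania *et al.* (2025). Each of these lower bounds rests on a prior designed for the model at hand.

For clean data, Gerber & Polyanskiy (2024) observed a quadratic relation between testing and estimation in several classes. Jia & Polyanskiy (2025) proved such a bound for orthosymmetric convex sets in the Gaussian sequence model with Euclidean loss. The classical constructions of estimators from tests (LeCam, 1973; Birgé, 1983) pay for the metric entropy of the class, which does not appear in (1).

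Our proof constructs no prior. If robust tests exist, then any widely spread posterior must move its mean appreciably during the next few batches of observations. An entropy functional limits how often this can happen. The first step uses the sequential coupling of Marton (1986). The second is in the spirit of Yang & Barron (1999) and of the conditioning arguments of Montanari (2008) and Raghavendra & Tan (2012), which Blanc & Valiant (2025) applied to adversarial data. Here the entropy is that of the level sets of the density, which keeps the whole argument in $L_1$.

Section 2 proves (1). Section 3 analyses the kernel test. Section 4 gives an exact constant for histograms, a lower bound for private tests, and a version for homogeneity and symmetry that needs no convexity.

## 2. General results

Throughout, $0<\epsilon\le1$, and $c,C$ are positive constants, universal unless stated otherwise. We say that $\mathcal S$ has *$\chi^2$ radius at most $B$* if, for some density $q$,

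$$\int f^2/q\le B\qquad\text{for all }f\in\mathcal S.\tag{2}$$

This covers classes bounded in $L_2$ on a cube, classes with an integrable envelope, and all histograms on $k$ fixed cells (with $B=k$). The radius enters only through $L=\log(eB/\epsilon)\ge1$.

A *corruption* of the sample is a sequence $Y_1,\dots,Y_n$ defined jointly with it, in a way that may depend on $f$. It has *level* $\eta$ if $Y_i\ne X_i$ for at most $\eta n$ indices. It is *sequential* if $(X_i,Y_i)$ is adapted to a filtration $(\mathcal G_i)$ for which $X_i$ is independent of $\mathcal G_{i-1}$. A sequential adversary thus sees the present and the past, but not the future.

An *$(\epsilon,\eta)$-test* of $\mathcal F$ is a possibly randomized test that errs with probability at most $1/10$ under every sequential corruption of level $\eta$. This is required both for $f\in\mathcal F$ and for $f\in\mathcal S$ at distance at least $\epsilon$ from $\mathcal F$. We define two sample sizes:

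- $n(\epsilon,\eta)$ is the least one at which every $\{g\}$, $g\in\mathcal S$, has an $(\epsilon,\eta)$-test.
- $N(\epsilon,\eta)$ is the least one at which some estimator satisfies $\mathbb E\|\hat f(Y)-f\|\le\epsilon$ for all $f\in\mathcal S$ and all sequential corruptions of level $\eta$.

Size zero is allowed.

**Theorem 1**
*Let $\mathcal S$ be convex, totally bounded in $L_1$, and satisfy (2). Then, for $0<\eta\le\epsilon$,*

$$N(100\epsilon,\eta)\le CL^3(\epsilon/\eta)^2\,n(\epsilon,\eta).\tag{3}$$

*Moreover,*

$$N(100\epsilon,0)\le CL^4\,\epsilon\,n(\epsilon,0)^2.\tag{4}$$

Read as a lower bound for tests, (3) holds a fortiori against adversaries who see the whole sample. For sequential adversaries it has a converse.

**Corollary 1**
*Under the conditions of theorem 1, every $\mathcal F\subset\mathcal S$ has a $(2001\epsilon,\eta)$-test based on $N(100\epsilon,\eta)$ observations. In particular,*

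$$n(2001\epsilon,\eta)\le N(100\epsilon,\eta)\le CL^3(\epsilon/\eta)^2\,n(\epsilon,\eta).$$

*Proof.* Reject when $\inf_{g\in\mathcal F}\|\hat f-g\|>1000\epsilon$, and use Markov's inequality. ∎

Hence, when $\eta$ is of order $\epsilon$, three tasks have the same cost up to logarithms and constant factors in $\epsilon$: testing all simple hypotheses, testing all composite hypotheses, and estimating $f$.

The next consequence shows that a sample size of estimation order is needed by any method that combines bounded differences with a margin of order $\epsilon$.

**Corollary 2**
*Assume the conditions of theorem 1. Suppose that each $g\in\mathcal S$ has a statistic $T_g$ of $n$ observations which changes by at most $2/n$ when one observation changes, and which satisfies $\mathbb E_fT_g-\mathbb E_gT_g\ge\mu$ for all $f\in\mathcal S$ with $\|f-g\|\ge\epsilon$. If $9/\sqrt n\le\mu\le\epsilon$, then $N(100\epsilon,0)\le CL^3(\epsilon/\mu)^2n$.*

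*Proof.* By McDiarmid's (1989) inequality, the threshold $\mathbb E_gT_g+\mu/2$ gives an $(\epsilon,\mu/8)$-test. ∎

*Remark.* Section 3 shows that (3) is sharp apart from logarithms. So is (4). Take all densities $(1-w)\mathbb I_{[-1,0]}+wp$, where $w=1000\epsilon\le1$ and $p$ is a histogram on $k\ge2$ equal cells of $[0,1]$. Then $n(\epsilon,0)=O(\sqrt k/\epsilon)$ (Valiant & Valiant, 2017), whereas $N(100\epsilon,0)$ is of order $k/\epsilon$.

Convexity cannot be dropped. If $w_1,\dots,w_M$ are distinct non-constant Walsh functions, the densities $1+w_j$ have $B=2$. Each can be tested robustly against the others with a bounded sample, by averaging $w_j$. Estimation needs order $\log M$ observations, by Fano's inequality.

The proof of theorem 1 is Bayesian. A *model* consists of a random density $f$ with finitely many values in $\mathcal S$ and a sequence $(X_i,Y_i)$ adapted to a filtration $(\mathcal G_i)$. We require that $f$ be $\mathcal G_0$-measurable and that $X_i$ have conditional density $f$ given $\mathcal G_{i-1}$. The model is *clean* if $Y=X$. Conditioning on $Y_1,\dots,Y_i$ and discarding the first $i$ terms gives, almost surely, another model. Put

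$$a_i=\mathbb E[f\mid Y_1,\dots,Y_i],\qquad R_i=\mathbb E\|f-a_i\|.$$

With $b$ denoting the binary entropy, define for $y>0$

$$F_i(x,y)=\mathbb P[f(x)>y\mid Y_1,\dots,Y_i],\qquad H_i=\mathbb E\iint b(F_i(x,y))\,dy\,dx.$$

The first lemma says that $H_i$ is comparable to the risk and that it decreases whenever the posterior mean moves. We write $D$ for the Kullback–Leibler divergence.

**Lemma 1**
*Under (2), in every model and for $i\le j$:*

*(a) $R_i\le H_i$, and $H_i\le3LR_i$ if $R_i\ge\epsilon$;*

*(b) $\mathbb E D(a_j\|a_i)\le H_i-H_j$;*

*(c) $(\mathbb E\|a_j-a_i\|)^2\le4R_i(H_i-H_j)$.*

*Proof.* If $f,f'$ are independent draws from the posterior at time $i$, then

$$R_i\le\mathbb E\|f-f'\|=2\,\mathbb E\iint F_i(1-F_i)\le H_i.$$

Let $p=\min(F_i,1-F_i)$. The posterior expectation of $|f(x)-a_i(x)|$ equals $\int_0^{a_i(x)}(1-F_i)\,dy+\int_{a_i(x)}^\infty F_i\,dy$. Hence

$$\mathbb E\iint p\le R_i.\tag{5}$$

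For every $u>0$ we have $b(p)\le p\log(e/p)\le p\log(1/u)+u$. On $\{q>0\}$, which carries all the densities, take $u=\epsilon(1+z)^{-2}$ with $z=y/q(x)$. Then $\iint u=\epsilon$. Also,

$$\log(1+z)\le\log(B/\epsilon)+\epsilon z/B,\qquad \mathbb E\iint pz\le\tfrac12\,\mathbb E\int f^2/q\le B/2.$$

Together with (5), this gives $H_i\le3R_i\log(B/\epsilon)+2\epsilon$, and (a) follows.

Let $\varphi(u,v)=u\log(u/v)-u+v$. Since $F_i(x,y)$ is a martingale,

$$H_i-H_j=\mathbb E\iint\big[\varphi(F_j,F_i)+\varphi(1-F_j,1-F_i)\big].$$

The function $\varphi$ is non-negative, convex and homogeneous of degree one, and $a_i=\int F_i\,dy$. Therefore $\varphi(a_j,a_i)\le\int\varphi(F_j,F_i)\,dy$, which gives (b).

Finally, let $p'=F_j$ where $F_i\le1/2$, and $p'=1-F_j$ elsewhere. Then $\mathbb Ep'=\mathbb Ep$ and $|p'-p|=|F_j-F_i|$. By the Cauchy–Schwarz inequality,

$$(\mathbb E\|a_j-a_i\|)^2\le\mathbb E\iint(\sqrt{p'}-\sqrt p)^2\cdot\mathbb E\iint2(p'+p).$$

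Now (c) follows from (5) and the inequality $(\sqrt u-\sqrt v)^2\le\varphi(u,v)$. ∎

**Lemma 2**
*Assume (2). Let $m\ge1$, $\gamma>0$ and $T=\lceil12L^2/\gamma\rceil$. Suppose that, for at least half of the indices $t\in\{0,\dots,T-1\}$,*

$$R_{tm}\ge72\epsilon\quad\text{implies}\quad H_{tm}-H_{(t+1)m}\ge\gamma R_{tm}.$$

*Then $\min_{i\le Tm}R_i<72\epsilon$.*

*Proof.* Otherwise, by lemma 1, $H$ never increases, and each of these blocks multiplies it by at most $e^{-\gamma/(3L)}$. As $H_0\le6L$, we get $72\epsilon\le H_{Tm}\le6Le^{-2L}\le6\epsilon$, a contradiction. ∎

The next lemma passes from Bayes risks to a single estimator.

**Lemma 3**
*Let $\mathcal S$ be totally bounded and satisfy (2), and let $\eta\ge0$. Suppose that $\min_{i\le M}R_i\le72\epsilon$ in every model with $\sum_{i\le M}\mathbb P[Y_i\ne X_i]\le2\eta M$. Then $N(100\epsilon,\eta)\le M$.*

*Proof.* For a finite partition into cells of positive $q$-probability, let $\Pi f$ give each cell the same mass as $f$ and be proportional to $q$ within it. The map $\Pi$ is an $L_1$ contraction. Given $\tau>0$, by approximating $f/q$ with simple functions on a finite net, we can choose the partition so that $\|f-\Pi f\|\le\tau$ on $\mathcal S$.

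Consider estimators that depend only on the cells of $Y_1,\dots,Y_M$ and take values in the closed convex hull of $\mathcal S$. They form a compact convex set, on which each risk is convex and continuous. By the minimax theorem (Fan, 1953), it suffices to bound their best average risk for each finite mixture of pairs consisting of a density and a sequential corruption of level $\eta$. Such a mixture is a model.

At each time $i$, draw a fresh point in every cell, according to $q$ conditioned on that cell. Let $X_i'$ and $Y_i'$ be the points drawn in the cells of $X_i$ and $Y_i$. Given the past, $X_i'$ has density $\Pi f$. Couple it with a point $X_i''$ of conditional density $f$ so that $\mathbb P[X_i''\ne X_i']\le\tau/2$.

If $\eta>0$, take $\tau=2\eta$. Then $(f,X'',Y')$ is a model satisfying the hypothesis, so some function of $Y'$ has risk at most $72\epsilon$.

If $\eta=0$, take $\tau=\epsilon/M$ and apply to $X'$ the estimator obtained from the clean model $(f,X'')$. Its risk is at most $73\epsilon$.

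In both cases, averaging over the redrawn points gives a function of the cells, and does not increase the risk. ∎

It remains to show that good tests force the posterior to move. If its mean hardly moves, an adversary can imitate the Bayesian sample starting from the single density $a_0$.

**Lemma 4**
*In any model one can construct i.i.d. $Z_1,\dots,Z_m$ with density $a_0$, of which $Y_1,\dots,Y_m$ is a sequential corruption, such that*

$$\mathbb P[Y_i\ne Z_i]\le\mathbb P[Y_i\ne X_i]+\tfrac12\mathbb E\|a_m-a_0\|.$$

*Proof.* Let $P_i$ be the law of $Y_i$ given $Y_1,\dots,Y_{i-1}$. Generate $Z_i$ from $Y_i$, using fresh randomness and a maximal coupling of $P_i$ with $a_0$. Given all earlier pairs $(Y_j,Z_j)$, the point $Y_i$ still has law $P_i$, so $Z_i$ has density $a_0$. Thus $Y$ is sequential for the filtration generated by these pairs.

Given $Y_1,\dots,Y_{i-1}$, the point $X_i$ has density $a_{i-1}$. Hence the expected total variation distance between $P_i$ and $a_{i-1}$ is at most $\mathbb P[Y_i\ne X_i]$. Also, $\mathbb E\|a_{i-1}-a_0\|\le\mathbb E\|a_m-a_0\|$ because $(a_i)$ is a martingale. The triangle inequality finishes the proof. ∎

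From now on let $\ell=\lceil12\log(8/\epsilon)\rceil$, so that $\ell\le CL$ and $e^{-\ell/12}\le\epsilon/8$. We use the following case of the Hoeffding–Azuma inequality. If $U_1,\dots,U_\ell\in[0,1]$ have successive conditional means at most $1/10$, then

$$\mathbb P[U_1+\dots+U_\ell>0.4\ell]\le e^{-\ell/6}.\tag{6}$$

**Lemma 5**
*Let $\mathcal S$ be convex and satisfy (2). Suppose that every $g\in\mathcal S$ has an $(\epsilon,\eta)$-test with $n\ge1$ observations, and put $m=n\ell$. Then in every model*

$$\mathbb E\|a_m-a_0\|\ge\frac{\eta R_0}{2\epsilon}-2\eta-\frac4m\sum_{i\le m}\mathbb P[Y_i\ne X_i],\tag{7}$$

*and in every clean model*

$$m(H_0-H_m)\ge\frac{R_0}{6\epsilon}-\frac13.\tag{8}$$

*Proof.* Put $g=a_0\in\mathcal S$ and $r=\|f-g\|$. Let $\lambda$ range over the numbers $1,1/2,1/4,\dots$ that are at least $\epsilon/2$. The events $E_\lambda=\{\epsilon\le\lambda r<2\epsilon\}$ partition $\{r\ge\epsilon\}$, and

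$$\sum_\lambda\frac{\mathbb P[E_\lambda]}\lambda\ge\frac{R_0-\epsilon}{2\epsilon},\qquad\sum_\lambda\frac1\lambda\le\frac4\epsilon.\tag{9}$$

Take $Z$ from lemma 4 and fix $\lambda$. Independently of everything else, keep each index $i$ with probability $\lambda$. At every other index, replace $X_i$, $Y_i$ and $Z_i$ by one common fresh point drawn from $g$. Call the resulting sequences $X^\lambda,Y^\lambda,Z^\lambda$.

The sequence $Z^\lambda$ is i.i.d. with density $g$. Given $f$, the sequence $X^\lambda$ is i.i.d. with density $g+\lambda(f-g)\in\mathcal S$. The sequence $Y^\lambda$ is a sequential corruption of each of them, for their respective filtrations. Split it into $\ell$ consecutive batches of size $n$, and apply the test of $g$ to each batch.

Call a batch a *false rejection* if the test rejects although the batch differs from $Z^\lambda$ in at most $\eta n$ places. Given the past of $(Y,Z)$ and of the added randomness, this has probability at most $1/10$. Indeed, the adversary can be stopped after $\lfloor\eta n\rfloor$ changes, and this does not alter the batch on the event considered. By (6), there are more than $0.4\ell$ false rejections with probability at most $\epsilon/8$.

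Call a batch a *false acceptance* if the test accepts although the batch differs from $X^\lambda$ in at most $\eta n$ places. Given $f$, on $E_\lambda$, the expected number of these is at most $0.1\ell$.

Every other batch differs from $X^\lambda$ or from $Z^\lambda$ in more than $\eta n$ places. Let

$$W=\frac1m\sum_{i\le m}\big(\mathbb I\{Y_i\ne X_i\}+\mathbb I\{Y_i\ne Z_i\}\big).$$

Each disagreement is kept with probability $\lambda$, so

$$\lambda m\,\mathbb E[W\mathbb I_{E_\lambda}]\ge\eta n\ell\left(\tfrac12\mathbb P[E_\lambda]-\tfrac\epsilon8\right).$$

Divide by $\lambda m$, sum over $\lambda$ and use (9). This gives $\mathbb EW\ge\eta R_0/(4\epsilon)-\eta$, and (7) follows from lemma 4.

Now let the model be clean. Given $X_1,\dots,X_{i-1}$ and the earlier replacements, $X_i^\lambda$ has density $g+\lambda(a_{i-1}-g)$. Let $P$ be the law of $X^\lambda$ and $Q$ that of $m$ independent draws from $g$. The chain rule, the convexity of $D$ and lemma 1(b) give

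$$D(P\|Q)\le\lambda\sum_{i\le m}\mathbb ED(a_{i-1}\|g)\le\lambda m(H_0-H_m).$$

Let $A$ be the event that more than $0.4\ell$ batches are rejected. Then $Q(A)\le e^{-\ell/6}$ by (6), and $P(A)\ge\mathbb P[E_\lambda]/2$ by Markov's inequality. The variational inequality $D(P\|Q)\ge uP(A)-\log\mathbb E_Qe^{u\mathbb I_A}$, with $u=\ell/12$, yields

$$\lambda m(H_0-H_m)\ge\frac\ell{24}\mathbb P[E_\lambda]-\frac\epsilon8.$$

There are at most $\log_2(4/\epsilon)\le\ell/8$ values of $\lambda$. Dividing by $\lambda$, summing and using (9), we get

$$m(H_0-H_m)\ge\frac{R_0-\epsilon}{6\epsilon}-\frac4\ell.$$

This implies (8), since $\ell\ge24$. ∎

*Proof of theorem 1.* Let $n$ be the testing sample size on the right-hand side, assumed finite, and put $m=n\ell$. If all distances in $\mathcal S$ are below $\epsilon$, no data are needed for estimation. Otherwise, by convexity, two members are at distance exactly $\epsilon$. Distinguishing them requires $n\epsilon/2\ge0.8$, so $n\epsilon\ge1$.

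For (3), let $\gamma=\eta^2/(64\epsilon^2)$, take $T$ from lemma 2, and put $M=Tm$. Consider a model with at most $2\eta M$ expected changes among the first $M$ terms. At least half of the $T$ blocks of length $m$ have at most $4\eta m$ expected changes. In such a block, apply (7) conditionally on $Y_1,\dots,Y_{tm}$ and take expectations. If $R_{tm}\ge72\epsilon$, we obtain

$$\mathbb E\|a_{(t+1)m}-a_{tm}\|\ge\frac{\eta R_{tm}}{2\epsilon}-18\eta\ge\frac{\eta R_{tm}}{4\epsilon}.$$

By lemma 1(c), $H_{tm}-H_{(t+1)m}\ge\gamma R_{tm}$. Lemmas 2 and 3 now give $N(100\epsilon,\eta)\le Tm\le CL^3(\epsilon/\eta)^2n$.

For (4), apply (8) conditionally in every block of a clean model. The hypothesis of lemma 2 then holds with $\gamma=1/(12\epsilon m)$. Hence $N(100\epsilon,0)\le Tm\le CL^2\epsilon m^2\le CL^4\epsilon n^2$. ∎

## 3. A corrected minimum distance test

In this section the densities are supported in $[0,1]^d$, the kernel $K$ is bounded and supported in $[-1,1]^d$, and $h\le1$. Constants may depend on $K$ and $d$.

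Let $n$ be even, and let $f'_h,f''_h$ be the kernel estimates from the two halves of the data. Define

$$T_n=\inf_{g\in\mathcal F}\|f_{n,h}-K_h*g\|-\tfrac12\|f'_h-f''_h\|.$$

The first term is the smoothed-model statistic mentioned by Cao & Lugosi (2005). The second is an empirical version of the stability term in their lemma 2. Subtracting it removes the noise level from the statistic and keeps the bounded differences.

Following those authors, we measure the size of $\mathcal F$ through its $L_1$ covering numbers $N_{\mathcal F}(\delta)$, and put

$$C_n(\mathcal F)=\inf_{\delta>0}\Big(\delta+\sqrt{n^{-1}\log N_{\mathcal F}(\delta)}\Big).$$

**Theorem 2**
*There are constants $C_1,C_2$ with the following property. Let $\alpha\in(0,1)$, $\eta\ge0$ and*

$$\zeta=\eta+\frac1{nh^d}+\sqrt{\frac{\log(1/\alpha)}n},\qquad\zeta'=\zeta+C_n(\mathcal F).$$

*Reject when $T_n>C_1\zeta$. Under any corruption of level $\eta$, sequential or not, the probability of rejection is at most $\alpha$ if $f\in\mathcal F$. It is at least $1-\alpha$ if*

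$$\inf_{g\in\mathcal F}\|K_h*(f-g)\|\ge C_2\Big(\zeta'+\sqrt{\zeta'}\,(nh^d)^{-1/4}\Big).\tag{10}$$

The proof uses the mean central limit theorem (see Goldstein, 2010). Let $S$ be a sum of independent centred variables, each bounded in absolute value by $\beta$, and let $\sigma^2=\operatorname{Var}S$. If $G$ is standard normal, then

$$\big|\mathbb E|a+S|-\mathbb E|a+\sigma G|\big|\le\beta\qquad\text{for all }a.\tag{11}$$

Approximations of this kind are standard for $L_1$ errors (Devroye & Györfi, 1985). We write

$$\omega(t)=\mathbb E|G+t|-\mathbb E|G|.$$

This function is even and convex, and $\omega(t)\ge c\min(t^2,|t|)$.

*Proof of theorem 2.* Let $J_g$ be the statistic without the infimum, computed from clean data. Put $u_g=K_h*(f-g)$ and $\sigma^2(x)=\operatorname{Var}f_{n,h}(x)$.

Both $f_{n,h}(x)-K_h*f(x)$ and $(f'_h(x)-f''_h(x))/2$ have variance $\sigma^2(x)$. Both are sums of independent centred terms bounded by $C/(nh^d)$. Integrating (11) over $[-1,2]^d$ gives

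$$\Big|\mathbb E_fJ_g-\int\sigma\,\omega(u_g/\sigma)\Big|\le\frac C{nh^d},$$

where the integrand means $|u_g|$ when $\sigma=0$. In particular, $\mathbb E_fT_n\le\mathbb E_fJ_f\le C/(nh^d)$ for $f\in\mathcal F$.

For $\theta\in[0,1]$ we have $\min(t^2,|t|)\ge\theta|t|-\theta^2$. The Cauchy–Schwarz inequality gives $\int\sigma\le C(nh^d)^{-1/2}$. Optimizing over $\theta$,

$$\int\sigma\,\omega(u_g/\sigma)\ge c\min\big(\|u_g\|,\ \|u_g\|^2\sqrt{nh^d}\big).$$

One observation changes $J_g$, and hence $T_n$, by at most $4\|K\|/n$. So each centred $J_g$ is sub-Gaussian with variance factor $C/n$. Also, $|J_g-J_{g'}|\le\|K\|\,\|g-g'\|$. The maximal inequality over a $\delta$-net therefore gives

$$\mathbb E_fT_n\ge\inf_{g\in\mathcal F}\mathbb E_fJ_g-C\,C_n(\mathcal F).$$

Under (10), with $C_2\ge1$, this is at least $(cC_2-C)\zeta'$.

Corruption moves $T_n$ by at most $4\|K\|\eta$. By McDiarmid's inequality, a deviation of the clean statistic from its mean by more than $C\sqrt{\log(1/\alpha)/n}$, in a given direction, has probability at most $\alpha$. Choose first $C_1$ and then $C_2$ large enough. ∎

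If the bias of the kernel estimator is $O(h^s)$, it reaches accuracy $\epsilon$ with $O(\epsilon^{-2-d/s})$ observations. Whenever this is optimal for estimation, the kernel test is nearly optimal for robust testing.

**Corollary 3**
*Let $\mathcal S$ be a convex class of densities on $[0,1]^d$, bounded in $L_2$. Assume that, for some $s>0$,*

$$\sup_{f\in\mathcal S}\|f-K_h*f\|=O(h^s),\qquad N(\epsilon,0)\ge c\,\epsilon^{-2-d/s}\ \text{ for small }\epsilon.$$

*Then, for small $\epsilon$ and $\max(\epsilon^{4/3},\epsilon^{1+d/(4s)})\le\eta\le c\epsilon$,*

$$\frac{c\,\eta^2\epsilon^{-4-d/s}}{\log^3(1/\epsilon)}\le n(\epsilon,\eta)\le C\,\eta^2\epsilon^{-4-d/s},$$

*with constants depending on $\mathcal S$ and $K$. The test of theorem 2 attains the upper bound under arbitrary corruptions. It does so also for every composite $\mathcal F\subset\mathcal S$ with $C_n(\mathcal F)\le\eta$.*

*Proof.* The bias condition makes $\mathcal S$ totally bounded, so (3) gives the lower bound.

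For the upper bound, take $h$ of order $\epsilon^{1/s}$ with bias at most $\epsilon/4$. The left-hand side of (10) is then at least $\epsilon/2$ for every alternative. Let $n$ be $M\eta^2\epsilon^{-4}h^{-d}$, rounded up to an even number, where $M\ge1$. The lower bounds on $\eta$ give $\zeta'\le C\eta$ for $\alpha=1/10$. So the right-hand side of (10) is at most $C(\eta+\epsilon M^{-1/4})$. This is below $\epsilon/2$ when $M$ is large and $\eta/\epsilon$ is small. ∎

The corollary applies with $s=1$ to Lipschitz classes (Devroye & Györfi, 1985), to bounded decreasing densities (Birgé, 1987) and to bounded coordinatewise decreasing densities (Biau & Devroye, 2003), when the constants defining these classes are large enough. On the line, the sample size in these examples is $\eta^2\epsilon^{-5}$ up to logarithms. It runs from the testing rate $\epsilon^{-5/2}$ at $\eta=\epsilon^{5/4}$ to the estimation rate $\epsilon^{-3}$ at $\eta=c\epsilon$.

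## 4. Applications

We treat in turn histograms, private tests, and the hypotheses of homogeneity and symmetry.

### 4.1. Simple hypotheses for histograms

Let $\mathcal S$ consist of the densities that are constant on $k$ equal cells of $[0,1]$, and test uniformity. The statistic of Györfi & van der Meulen (1991) is $T=\sum_j|\hat p_j-1/k|$, where the $\hat p_j$ are the cell frequencies.

With clean data it can lose a constant factor to quadratic statistics (Gupta & Price, 2022). With corrupted data, Acharya *et al.* (2021) showed that its rate is optimal. When $\epsilon$ is of the order of the estimation error, its constant is optimal too.

**Theorem 3**
*Let $k\to\infty$ and $v=\sqrt{k/n}\to0$. Fix $\tau,\beta>0$, put $\epsilon=\tau v$, and allow arbitrary corruptions of level $\eta=\beta v$. If $\beta<\omega(\tau)/4$, both maximal error probabilities of a threshold test based on $T$ tend to zero. If $\beta>\omega(\tau)/4$, their sum is at least $1-o(1)$ for every test.*

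*Proof.* Let $f$ have cell probabilities $1/k+\Delta_j$, with $\Delta=\sum_j|\Delta_j|\ge\tau v$. Let $\sigma_j$ be the standard deviation of $\hat p_j$ under $f$, and $\sigma$ its value under the null hypothesis. Then $k\sigma\le v$ and $|\sigma_j-\sigma|\le\sqrt{|\Delta_j|/n}$. By (11), Jensen's inequality and the monotonicity of $\omega(t)/t$,

$$\mathbb E_fT-\mathbb E_0T\ge\Delta\,\frac{\omega(\tau)}\tau-v\sqrt\Delta-2v^2\ge(\omega(\tau)-o(1))v,$$

uniformly in $f$. Corruption moves $T$ by at most $2\eta$ under either hypothesis, and its fluctuations are $O(n^{-1/2})=o(v)$. This proves the first claim.

For the second, choose $\tau'>\tau$ with $\omega(\tau')<4\beta$. Take cell probabilities proportional to $1+\tau'v\xi_j$, where the $\xi_j$ are independent random signs. With probability tending to one, this density is an alternative.

Consider independent Poisson counts with means $(n/k)(1+\tau'v\xi_j)$ in one case and $n/k$ in the other. After centring at $n/k$ and dividing by $\sqrt{n/k}$, their laws converge in the first Wasserstein distance to those of $G+\tau'\xi_1$ and $G$. These two laws are symmetric, and $|G+\tau'\xi_1|$ is stochastically larger than $|G|$. Their Wasserstein distance is therefore $\omega(\tau')$.

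Couple the counts optimally, independently in each cell. By Chebyshev's inequality, the count vectors are at $\ell_1$-distance $(\omega(\tau')+o_P(1))nv$. Adding or deleting $O_P(\sqrt n)$ points turns each into the counts of a sample of size $n$.

Match the points within cells and apply a common random permutation. The two samples then differ in $(\omega(\tau')/2+o_P(1))nv$ places, which is less than $2\lfloor\eta n\rfloor$ with probability tending to one. On that event both can be corrupted into the same sequence. ∎

### 4.2. Private tests

A test is *$\xi$-differentially private* if changing one observation multiplies the probability of each decision by at most $e^\xi$. Such tests are automatically robust, so theorem 1 applies to them.

**Corollary 4**
*Assume the conditions of theorem 1. Suppose that every $g\in\mathcal S$ has a $\xi$-differentially private test at separation $\epsilon$, with $n$ clean observations and error probabilities at most $1/30$. Then*

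$$N(100\epsilon,0)\le CL^3\big(n+\epsilon^2\xi^2n^3\big).$$

*Proof.* Changing at most $1/\xi$ observations multiplies each error probability by at most $e<3$. Apply (3) with $\eta=\min(\epsilon,1/(n\xi))$. ∎

For histograms on $k$ cells, $N$ is of order $k/\epsilon^2$. The cubic term then gives, up to logarithms, the term $k^{1/3}\epsilon^{-4/3}\xi^{-2/3}$ in the sample complexity found by Acharya *et al.* (2018). For smooth densities it corresponds to one of the terms in the two-sample rate of Kim (2026). Corollary 4 shows that this obstruction is present in every class covered by theorem 1.

### 4.3. Testing homogeneity and symmetry

Convexity was used to place the posterior mean in $\mathcal S$ and to shrink distant alternatives. With two samples, the posterior mean need not belong to the class. Shrinking is also unnecessary if the tolerance is proportional to the separation at each scale.

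**Theorem 4**
*Let $\mathcal S$ be totally bounded and satisfy (2), but not necessarily be convex. Let $0<\kappa\le1$ and $n\ge1$. Suppose that, for each $r\in[\epsilon,2]$, some test on two independent samples of size $n$ from $f_1,f_2\in\mathcal S$ distinguishes $f_1=f_2$ from $\|f_1-f_2\|\ge r$. Suppose that its error probabilities are at most $1/10$ under arbitrary changes to at most $\kappa rn$ of the observations. Then*

$$N(100\epsilon,0)\le CL^3\kappa^{-2}n.$$

*Proof.* Take a clean model, and put $m=2n\ell$ and $\delta=\mathbb E\|a_m-a_0\|$. Let $X$ be its first $m$ observations. Let $X'$ consist of two samples of size $m/2$, drawn from independent copies $f_1,f_2$ of $f$.

Apply lemma 4 to $X$ and to each half of $X'$, and join the couplings through a common sample from $a_0$. The Hamming distance $\rho$ then satisfies $\mathbb E\rho(X,X')\le m\delta$.

Arrange each sequence into $\ell$ batches, each having $n$ points from the first half and $n$ from the second. For $r=2^j\epsilon\le2$, $j\ge0$, let $\phi$ be the rejection probability of the corresponding test, and put

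$$\bar\phi(x)=\sup\{\phi(y):\rho(x,y)\le\kappa rn\}.$$

This function is universally measurable. By measurable selection, its mean is at most $1/10$ when both samples come from the same member of $\mathcal S$. By (6), its sum over the batches of $X$ exceeds $0.4\ell$ with probability at most $\epsilon/8$.

Given $f_1,f_2$, on the event $E_r=\{r\le\|f_1-f_2\|<2r\}$, the sum of $\phi$ over the batches of $X'$ has mean at least $0.9\ell$. Since $\phi(x')\le\bar\phi(x)+\rho(x,x')/(\kappa rn)$, we obtain

$$\mathbb E[\rho(X,X')\mathbb I_{E_r}]\ge\kappa rn\ell\left(\tfrac12\mathbb P[E_r]-\tfrac\epsilon8\right).$$

Now $\sum r\le4$. Also $\sum r\,\mathbb P[E_r]\ge(R_0-\epsilon)/2$, because $\mathbb E\|f_1-f_2\|\ge R_0$. Summing gives $\delta\ge\kappa(R_0-3\epsilon)/8$.

Apply this conditionally in each block and take expectations. By lemma 1(c), the hypothesis of lemma 2 holds with $\gamma=\kappa^2/1024$. Lemma 3, which does not use convexity, completes the proof. ∎

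For a class $\mathcal S$ on $(0,\infty)$, the same conclusion holds if one assumes instead tests of symmetry about zero, with the same tolerances, for the densities $(f_1(x)+f_2(-x))/2$. Indeed, by taking either the $i$th point of the first sample or the negative of the $i$th point of the second, according to a fair coin, one turns a test of symmetry into a two-sample test. By lemma 9 of Cao & Lugosi (2005), the distance from this density to those symmetric about zero is $\|f_1-f_2\|/2$.

*Remark.* We do not know the optimal powers of $L$ in theorem 1. Nor do we know whether the estimator in (3) can always be made to tolerate non-sequential corruptions at a comparable sample size.
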